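# EXCLUDED MINORS AND THE CYCLE INEQUALITIES OF THE ACYCLIC INDUCED SUBGRAPH POLYTOPE

Claude

*Autonomous unpublished manuscript*

#### Abstract

The directed cycle inequalities give the basic relaxation of the acyclic induced subgraph polytope of a digraph. We study its integrality gap for the minimum weight of a deleted node set. Let $W_N$ be a cycle of length $N$ together with two adjacent nodes joined to all of it. We show that the gap is $O(N^3)$ if the underlying graph has no $W_N$ minor. For a proper class closed under minors and 2-sums this is the only way to have a bounded gap: if the class contains every $W_N$, its worst gap on $n$ nodes lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. In particular, the gap is bounded for digraphs with no $K_r$ minor if and only if $r\le 5$, and for digraphs of treewidth at most $k$ if and only if $k\le 3$. The corresponding gap for balanced induced subgraphs is bounded in every proper minor-closed class.

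*Key words:* Acyclic subgraphs, balanced subgraphs, feedback vertex sets, integrality gap, graph minors.

## 1. Introduction

Digraphs in this paper are finite and loopless, and opposite arcs are allowed. When we speak of the minors, the planarity or the treewidth of a digraph $D=(V,A)$, we refer to its underlying simple graph. We write $n=|V|$.

The acyclic induced subgraph polytope $Q(D)$ is the convex hull of the incidence vectors of the node sets that induce no directed cycle. These vectors are the integer solutions of

$$0\le x_v\le 1\quad\text{for all } v\in V, \tag{1.1}$$

$$x(C)\le |C|-1\quad\text{for the node set } C \text{ of every directed cycle}. \tag{1.2}$$

The complement of an acyclic node set is a *feedback set*. Given weights $w\ge0$, let $\tau(w)$ be the minimum weight of a feedback set. Substituting $y=1-x$ in (1.1) and (1.2) gives the lower bound

$$\tau^*(w)=\min\{wy \mid y\ge 0,\ y(C)\ge 1 \text{ for every directed cycle } C\}. \tag{1.3}$$

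A feasible $y$ in (1.3) is a *fractional cover*. The *gap* $\gamma(D)$ is the least $\gamma\ge1$ such that $\tau(w)\le\gamma\,\tau^*(w)$ for all $w\ge0$. The dual of (1.3) is a fractional packing of cycles, so a bound on the gap is an approximate max-min relation.

Barahona and Mahjoub [2] studied $Q(D)$ together with the balanced induced subgraph polytope of a signed graph. They found that both polytopes have many facets besides the cycle inequalities, even for series parallel graphs, and that their facet constructions work for both. In [3] they composed these polytopes along two-node cutsets. Two questions arise from this work. How much is lost by omitting all the additional facets? Is the answer the same for the two polytopes?

For general digraphs the gap is $O(\log n\log\log n)$, by Seymour [15] and Even, Naor, Schieber and Sudan [7]. Goemans and Williamson [9] proved the bound 3 for planar digraphs, and Berman and Yaroslavtsev [4] improved it to 2.4. Sun [16] obtained $O(g)$ for genus $g$. When arcs are deleted instead of nodes, the relaxation is exact for planar digraphs [12] and for digraphs with no $K_{3,3}$ minor [1]. For the related problem of partitioning a digraph by arc lengths, the loss is $O(k\log n)$ at treewidth $k$ [13], and it is constant for series parallel graphs and for bounded pathwidth [14]. To our knowledge it was not known whether $\gamma(D)$ is bounded in every proper minor-closed class, or even for bounded treewidth.

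In this paper we shall show that it is not, and we shall identify the obstruction for all classes closed under minors and 2-sums. For $N\ge3$, let $W_N$ be the graph formed by a cycle of length $N$ and two further nodes, adjacent to each other and to every node of the cycle. Thus $W_3=K_5$. We prove that $\gamma(D)\le151N^3$ if $D$ has no $W_N$ minor. On the other hand, 2-sums of the graphs $W_N$ support digraphs with gap $\Omega(\log n/\log\log n)$. Hence, for a 3-connected graph $H$, the digraphs with no $H$ minor have bounded gap if and only if $H$ is a minor of some $W_N$.

We also prove the bound $O(\log n)$ for every proper minor-closed class. For each fixed $j\ge1$, treewidth $2j+2$ already allows a gap $\Omega(\log n/\log^{(j+1)}n)$, so this bound is nearly best possible. For balanced induced subgraphs the gap is bounded in every proper minor-closed class. The analogy between the two polytopes therefore fails at treewidth four.

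Our upper bounds use repeated cutting along distance layers, an idea of Klein, Plotkin and Rao [11] that was refined in [8]. Their conclusion, that the pieces have small diameter, has to be replaced by a one-sided statement for digraphs. The proof of the logarithmic bound also uses the division into light and heavy nodes from [5]. The first level of our examples imitates the lexicographic powers of a directed cycle (cf. [6]); the point is that these can be simulated with small treewidth.

We end this section with some notation. Given $y\ge0$, the *length* of an arc $(u,v)$ is $(y_u+y_v)/2$, so a directed cycle $C$ has length $y(C)$. If $y$ is a fractional cover, every closed directed walk with at least one arc has length at least 1. We identify $U\subseteq V$ with the subdigraph it induces. We write $d_U(u,v)$ for the directed distance in $U$, and $d=d_V$. We set

$$\mu(U)=\sum_{v\in U}w_vy_v .$$

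A *component* is a strongly connected component. If $u,v$ lie on a directed cycle $\Gamma$, then $\Gamma[u,v]$ is its subpath from $u$ to $v$. A *2-sum* of two graphs is obtained by identifying an edge of one with an edge of the other. Logarithms have base 2, and $\log^{(j)}$ is the $j$-fold iterate.

## 2. Cutting along distances

In this section $y$ and $w$ are arbitrary nonnegative vectors. We do not assume that $y$ is a fractional cover.

Let $K\subseteq V$. A function $h:K\to\mathbb R$ is a *potential* if

$$h(v)\le h(u)+\tfrac12(y_u+y_v)\quad\text{for every arc } (u,v) \text{ of } K. \tag{2.1}$$

If $K\subseteq U$, then $d_U(o,\cdot)$ and $-d_U(\cdot,o)$ are potentials whenever they are finite on $K$.

**Lemma 2.2.** *Let $h$ be a potential on $K$ and let $\Delta>0$. There is a set $X\subseteq K$ with $w(X)\le\mu(K)/\Delta$ such that any two values of $h$ on a component of $K\setminus X$ differ by less than $\Delta$. Moreover, $y_v<\Delta$ for all $v\in K\setminus X$.*

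**Proof.** Choose $\theta$ uniformly in $[0,\Delta)$. Put $v$ in $X$ if the interval $[h(v)-y_v/2,\ h(v)+y_v/2]$ meets $\theta+\Delta\mathbb Z$. This has probability $\min\{1,y_v/\Delta\}$, so some $\theta$ gives $w(X)\le\mu(K)/\Delta$. Every node with $y_v\ge\Delta$ belongs to $X$.

By (2.1), the integer $\lfloor (h(v)-\theta)/\Delta\rfloor$ does not increase along an arc of $K\setminus X$. It is therefore constant on each component. □

We call this operation *slicing $K$ by $h$ with width $\Delta$*. Slicing several disjoint sets with width $\Delta$ costs at most $1/\Delta$ times the value of $\mu$ on their union.

**Theorem 2.3.** *Suppose that $D$ has no $K_{r,r}$ minor. Let $U\subseteq V$ and $\rho>0$. There is a set $X\subseteq U$ with*

$$w(X)\le 6r^2\mu(U)/\rho$$

*such that for every component $K$ of $U\setminus X$ some node $s\in U$ satisfies $d_U(s,v)\le\rho$ for all $v\in K$. The same holds with $d_U(v,s)$ in place of $d_U(s,v)$.*

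**Proof.** The last statement follows from the first by reversing the arcs. Set $\Delta=\rho/(4r)$.

We perform $r$ rounds of slicing. At the start of round $i$, each current component $K_i$ comes with a set $U_i$ such that $K_i\subseteq U_i\subseteq U$. Initially the $K_1$ are the components of $U$, and $U_1=U$.

Choose $o_i\in K_i$ and let $h_i=d_{U_i}(o_i,\cdot)$. This function is finite on $K_i$, and we slice $K_i$ by it with width $\Delta$. For each resulting component $K_{i+1}$, set

$$a_i=\min_{v\in K_{i+1}}h_i(v),\qquad B_i=\{u\in U_i\mid h_i(u)<a_i-(i-1)\Delta\},\qquad U_{i+1}=U_i\setminus B_i .$$

Then $K_{i+1}\subseteq U_{i+1}$. The set $B_i$ is used only to define later distances; we do not add it to $X$. The $r$ rounds cost at most $r\mu(U)/\Delta=4r^2\mu(U)/\rho$.

Fix a final component $K=K_{r+1}$, with the sets that led to it. For $v\in K$ we have

$$a_i\le h_i(v)<a_i+\Delta\qquad(i=1,\dots,r). \tag{2.4}$$

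If some $B_i$ is empty, then $o_i\notin B_i$ gives $a_i\le(i-1)\Delta$. By (2.4), the node $s=o_i$ has the required property, and we leave $K$ as it is.

Suppose now that every $B_i$ is nonempty. Then $B_i$ contains $o_i$, and with each of its nodes it contains a shortest path in $U_i$ from $o_i$ to that node. So the sets $B_1,\dots,B_r$ are connected in the underlying graph. They are pairwise disjoint by construction.

For $v\in K$, take a shortest path in $U_i$ from $o_i$ to $v$. Its nodes in $B_i$ form a nonempty initial segment. Let $L_i(v)$ be the remaining part. By (2.4) and the definition of $B_i$, the path $L_i(v)$ has length less than $i\Delta$. We claim that

$$L_i(v)\cap B_j=\emptyset\quad\text{for all } j. \tag{2.5}$$

For $j\le i$ this holds because $L_i(v)\subseteq U_{i+1}$. Let $j>i$, and assume by induction that $L_i(v)\subseteq U_j$. Every node $u$ of $L_i(v)$ then satisfies

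$$h_j(u)\ge h_j(v)-i\Delta\ge a_j-(j-1)\Delta .$$

Hence $u\notin B_j$, and $L_i(v)\subseteq U_{j+1}$. This proves (2.5).

Set $Y(v)=L_1(v)\cup\dots\cup L_r(v)$. This set is connected, disjoint from every $B_j$, and adjacent to every $B_j$. Since there is no $K_{r,r}$ minor, no $r$ of the sets $Y(v)$ are pairwise disjoint.

Take a maximal family of pairwise disjoint sets $Y(v)$. Let $Z$ consist of the first nodes of the paths $L_i(v)$ that make up its members, so that $|Z|<r^2$. For every $v\in K$, the set $Y(v)$ meets one of these paths. Following that path from its first node, and then following a path of $Y(v)$ to $v$, we get

$$\min_{z\in Z}d_U(z,v)\le2r\Delta=\rho/2. \tag{2.6}$$

Each $z\in Z$ reaches a node of $K$, so $d_U(z,\cdot)$ is finite on $K$. Slice $K$ by each of these functions with width $\rho/2$, and delete the union of the resulting sets. This costs at most $2r^2\mu(K)/\rho$.

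Let $K'$ be a remaining component, and let $v\in K'$. By (2.6), some $z\in Z$ has $d_U(z,v)\le\rho/2$. By the slicing, $d_U(z,u)\le\rho$ for all $u\in K'$. Summing the costs over the final components completes the proof. □

## 3. Construction of feedback sets

Throughout this section $y$ is a fractional cover. Theorem 2.3 gives each remaining component a node $s$ that reaches all of it quickly, and a node $t$ that all of it reaches quickly. We shall see that a surviving cycle, together with $s$ and $t$, produces all of $W_N$ except the edge $st$. A preliminary slicing supplies that edge.

**Theorem 3.1.** *Let $N\ge3$. If $D$ has no $W_N$ minor, then $\gamma(D)\le151N^3$.*

**Proof.** Set $\rho=1/(7N)$ and $r=N+1$. Contracting $r-1$ disjoint edges of $K_{r,r}$ gives $K_{N+2}$, which contains $W_N$. So $D$ has no $K_{r,r}$ minor.

In each component of $D$ choose a node $o$. Slice this component by $d(o,\cdot)$ and by $-d(\cdot,o)$, with width $\rho$, and delete both sets. On each resulting component $U$, all arcs have length less than $\rho$, and

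$$|d(o,u)-d(o,v)|<\rho,\qquad |d(u,o)-d(v,o)|<\rho\qquad\text{for all } u,v\in U. \tag{3.2}$$

Apply both forms of Theorem 2.3 to each such $U$, and delete the two sets obtained. The total weight deleted is at most

$$\bigl(2+12(N+1)^2\bigr)\,7N\,\mu(V)\le151N^3\mu(V).$$

It remains to show that no directed cycle survives.

Suppose that a remaining component $K\subseteq U$ contains a directed cycle. There are $s,t\in U$ with $d_U(s,v)\le\rho$ and $d_U(v,t)\le\rho$ for all $v\in K$. Let $F$ be the union of all directed walks in $U$ from $s$ to $t$ of length at most $3\rho$. These walks are paths, since $3\rho<1$. Every arc of $K$ belongs to $F$, so $F$ has a directed cycle.

Let $\Gamma$ be a shortest directed cycle of $F$. Then:

(i) For distinct $u,v\in\Gamma$, no directed walk in $F$ from $u$ to $v$ is shorter than $\Gamma[u,v]$.

Indeed, such a walk and $\Gamma[v,u]$ would form a closed walk containing a shorter cycle.

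Choose $v_1\in\Gamma$. For $i<N$, let $v_{i+1}$ be the first node after $v_i$ for which $\Gamma[v_i,v_{i+1}]$ has length greater than $6\rho$. Each of these subpaths has length less than $7\rho$, and $\Gamma$ has length at least $7N\rho$. Thus $v_1,\dots,v_N$ divide $\Gamma$ into $N$ subpaths, each of length greater than $6\rho$.

Each $v_i$ lies on a path in $F$ from $s$ to $t$ of length at most $3\rho$. Let $P_i$ be its part from $s$ to $v_i$, and $P_i'$ its part from $v_i$ to $t$. Let $p_i$ be the first node of $P_i$ on $\Gamma$, and $q_i$ the last node of $P'_i$ on $\Gamma$. By (i), both $\Gamma[p_i,v_i]$ and $\Gamma[v_i,q_i]$ have length at most $3\rho$. Hence:

(ii) The $N$ subpaths $\Gamma_i=\Gamma[p_i,v_i]\cup\Gamma[v_i,q_i]$ are pairwise disjoint.

In particular $s\notin\Gamma$, since otherwise $s=p_i$ for all $i$. Likewise $t\notin\Gamma$.

Let $S$ be the set of nodes that precede $p_i$ on $P_i$ for some $i$. Let $T$ be the set of nodes that follow $q_i$ on $P'_i$ for some $i$. These sets are connected and avoid $\Gamma$. They contain $s$ and $t$ respectively, and each is adjacent to every $\Gamma_i$. Moreover:

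(iii) $S\cap T=\emptyset$.

A common node would give a walk in $F$ from some $v_i$ to some $v_j$, with at least one arc and of length at most $6\rho$. For $i\ne j$ this contradicts (i). For $i=j$ it is a closed walk of length less than 1.

Finally we show:

(iv) There is a directed walk in $D$ from $t$ to $s$ that avoids $\Gamma$.

Take a shortest path from $t$ to $o$, followed by a shortest path from $o$ to $s$. If the second path contains a node $u\in\Gamma$, then (3.2) gives

$$d(u,s)=d(o,s)-d(o,u)<\rho .$$

We also have $d(s,u)\le3\rho$ and $u\ne s$, so there is a closed walk of length less than $4\rho<1$. This is impossible. Similarly, if the first path contains $u\in\Gamma$, then $d(t,u)=d(t,o)-d(u,o)<\rho$ and $d(u,t)\le3\rho$, which is again impossible. This proves (iv).

The walk in (iv) contains a path from $T$ to $S$ whose internal nodes lie outside $S\cup T\cup\Gamma$. Add these internal nodes to $S$. Extend $\Gamma_1,\dots,\Gamma_N$ to a partition of the nodes of $\Gamma$ into $N$ subpaths. Contracting these subpaths, $S$ and $T$ gives a $W_N$ minor, a contradiction. □

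The case $N=3$ includes planar digraphs, with a much worse constant than those of [4, 9]. Its proof uses no embedding.

**Theorem 3.3.** *If $D$ has no $K_{r,r}$ minor and $n\ge2$, then $\gamma(D)\le32r^2\lceil\log n\rceil$.*

**Proof.** Let $U$ be strongly connected, with $|U|\ge2$. We shall delete weight at most $32r^2\mu(U)$ so that every remaining component has at most $(|U|+1)/2$ nodes. This operation halves the quantity $|U|-1$. Applying it to all current components $\lceil\log n\rceil$ times then gives a feedback set.

For $v\in U$, set

$$O(v)=\{u\in U\mid d_U(v,u)<\tfrac12\},\qquad I(v)=\{u\in U\mid d_U(u,v)<\tfrac12\}.$$

Since $y$ is a fractional cover, $O(v)\cap I(v)=\{v\}$. Call $v$ *light* if $|O(v)|\le(|U|+1)/2$. If $v$ is not light, then $|I(v)|\le(|U|+1)/2$.

If there are light nodes, slice $U$ with width $1/8$ by the distance in $U$ from the set of light nodes. If there are none, do nothing. Let $U'$ be a resulting component. There are two cases.

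*Case 1.* $U'$ contains a light node. Then every node of $U'$ is at distance less than $1/8$ from some light node. Apply the first form of Theorem 2.3 to $U'$ with $\rho=1/4$. Each resulting component is contained in $O(v)$ for some light node $v$.

*Case 2.* $U'$ contains no light node. Apply the second form of Theorem 2.3 to $U'$ with $\rho=1/4$. Each resulting component is contained in $I(v)$ for some $v\in U'$.

In both cases the components have the required size. The weight deleted is at most $(8+24r^2)\mu(U)\le32r^2\mu(U)$. □

Both proofs give polynomial algorithms. The program (1.3) can be solved by separating with shortest cycles. In Lemma 2.2 only $O(n)$ values of $\theta$ need to be tried. The other steps are shortest path and component computations, and the greedy choice of disjoint sets $Y(v)$.

## 4. Some examples

Let $L$ be a nonempty set of arcs of a digraph $D$, called *marked* arcs. We say that $(D,L)$ is a *$g$-example* if

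(a) every directed cycle contains at least $g$ marked arcs,

(b) every set of marked arcs that meets all directed cycles has at least $|L|/2$ elements,

(c) $D$ has at most $10|L|$ nodes.

Two opposite arcs, both marked, form a 2-example.

**Lemma 4.1.** *If $(D,L)$ is a $g$-example, then subdividing each marked arc once gives a digraph with at most $11|L|$ nodes and gap at least $g/2$.*

**Proof.** Give the new nodes weight 1 and the old nodes weight $|L|$. By (b), $\tau(w)\ge|L|/2$. By (a), the vector equal to $1/g$ on the new nodes and to 0 elsewhere is a fractional cover. So $\tau^*(w)\le|L|/g$. □

Now we give a construction that increases $g$. Let $(D,L)$ be a $g$-example and let $M\ge4$ be an integer. Replace each marked arc by a directed path of $2M+1$ arcs, in which the arcs in even positions are marked and the others are not. This produces $m=M|L|$ marked arcs. Add two nodes $s,t$, and for each marked arc $(u,v)$ add the unmarked arcs $(s,u)$ and $(v,t)$. Call the result $R$.

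Let $R_0$ be a single marked arc $(s,t)$. Obtain $R_{h+1}$ from $R$ by replacing each marked arc $(u,v)$ by a copy of $R_h$, with its nodes $s,t$ identified with $u,v$. The marked arcs of $R_{h+1}$ are those of the copies, so $R_h$ has $m^h$ marked arcs.

**Theorem 4.2.** *The digraph $R_{2M}$ is an $Mg$-example with $(M|L|)^{2M}$ marked arcs. If $D$ has treewidth at most $k$, where $k\ge2$, then $R_{2M}$ has treewidth at most $k+2$.*

**Proof.** In $R_h$ no arc enters $s$ and no arc leaves $t$. In $R$, the only arc leaving the tail of a marked arc is that arc itself. Induction on $h$ now gives two facts.

(i) Every directed path from $s$ to $t$ in $R_h$ contains a marked arc.

(ii) Every marked arc of $R_h$ lies on a directed path from $s$ to $t$ whose other arcs are unmarked.

A directed cycle of $R_{h+1}$ either lies in one copy of $R_h$, or arises from a directed cycle of $R$ by replacing its marked arcs by paths through the copies. Every directed cycle of $R$ avoids $s$ and $t$, so it has at least $Mg$ marked arcs. By (i) and induction, (a) holds with $Mg$.

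Call a set $J$ of marked arcs *acyclic* if $J$ and the unmarked arcs together contain no directed cycle. By property (b) of $D$, an acyclic set of $R$ has at most

$$m-|L|/2=m\Bigl(1-\frac1{2M}\Bigr)$$

elements. Let $J$ be acyclic in $R_{h+1}$. By (ii), the marked arcs of $R$ whose copies meet $J$ form an acyclic set of $R$. Also, $J$ is acyclic within each copy. By induction, every acyclic set of $R_h$ has at most

$$m^h\Bigl(1-\frac1{2M}\Bigr)^h$$

elements. For $h=2M$ this is less than $m^h/2$, which proves (b).

Apart from $s$ and $t$, the digraph $R$ has at most $10|L|+2m\le 9m/2$ nodes. For $h\ge1$, the number of nodes of $R_h$ is therefore at most

$$2+\tfrac92(m+m^2+\dots+m^h)\le10m^h .$$

This proves (c).

Finally, write $R+st$ for the underlying graph of $R$ with the edge $st$ added. It arises from a subdivision of $D$ by adding two nodes, so its treewidth is at most $k+2$. The graph $R_{h+1}+st$ is obtained from $R+st$ by taking 2-sums with copies of $R_h+st$ and deleting edges. Neither operation raises the treewidth above $k+2$. □

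**Corollary 4.3.** *For each $M\ge4$ there is a digraph with at most $11(2M)^{2M}$ nodes and gap at least $M$, whose underlying graph is obtained from copies of $W_{4M+2}$ and of $K_3$ by 2-sums and edge deletions.*

**Proof.** Apply Theorem 4.2 to the 2-example formed by two opposite arcs. Then $R$ consists of $s$, $t$ and a directed cycle with $4M+2$ nodes, so $R+st$ is a spanning subgraph of $W_{4M+2}$. Now apply Lemma 4.1. Subdividing an edge amounts to a 2-sum with $K_3$ followed by an edge deletion. □

**Corollary 4.4.** *For each fixed $j\ge1$ and all large $n$, there is a digraph with at most $n$ nodes, treewidth at most $2j+2$, and gap $\Omega(\log n/\log^{(j+1)}n)$.*

**Proof.** We show that for all large $g$ there is a $g$-example of treewidth at most $2j+2$ with

$$\log|L|=O(g\log^{(j)}g),$$

where the constant depends on $j$. For $j=1$, apply Theorem 4.2 to the 2-example with $M=g$.

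For $j>1$, take the $g'$-example given by induction, with $g'=\lceil\log g\rceil$. Apply Theorem 4.2 to it with $M=\lceil g/g'\rceil$. The logarithm of the new number of marked arcs is

$$2M\bigl(\log M+O(g'\log^{(j-1)}g')\bigr)=O(g\log^{(j)}g).$$

Now take $g=\lfloor c\log n/\log^{(j+1)}n\rfloor$ for a small $c>0$ depending on $j$, and apply Lemma 4.1. □

The same construction applies to directed multicuts. Given arc capacities and ordered pairs of nodes, a *multicut* is an arc set that meets every directed path from the first node of a pair to the second. For planar digraphs, the ratio between the minimum multicut and the maximum total fractional flow between the pairs is $O(\log^2n)$ [10].

**Corollary 4.5.** *This ratio can be $\Omega(\log n/\log\log n)$ for planar acyclic digraphs of treewidth at most three.*

**Proof.** Take $R$ as in Corollary 4.3, so that $m=2M$. Delete one unmarked arc $(u,v)$ of its cycle, and build $R_m$ from the resulting digraph. In every copy of $R$ used in the construction, make $(v,u)$ a pair. Give the marked arcs capacity 1 and the other arcs capacity $m^m$.

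Now $R$ is acyclic, and $R+st$ is a subgraph of a path with two adjacent nodes joined to it. That graph is planar and has treewidth three. So $R_m$ is acyclic, planar and of treewidth at most three. Facts (i) and (ii) in the proof of Theorem 4.2 remain true.

A directed path from $v$ to $u$ cannot leave its copy, by acyclicity. It therefore passes through all $m$ subcopies, and uses at least $m$ marked arcs. Hence the maximum flow is at most $m^{m-1}$.

By (ii), a multicut consisting of marked arcs must contain, in each copy, all marked arcs of some subcopy. By induction it omits at most $(m-1)^m<m^m/2$ marked arcs. Thus every multicut has capacity at least $m^m/2$, and the ratio is at least $M$. The digraph has at most $10(2M)^{2M}$ nodes. □

## 5. $Q(D)$ and excluded minors

A class of graphs is *proper* if it omits some graph. For a class $\mathcal C$, let $\gamma_{\mathcal C}(n)$ be the largest gap of a digraph with at most $n$ nodes whose underlying graph belongs to $\mathcal C$.

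**Theorem 5.1.** *Let $\mathcal C$ be a proper class of graphs closed under minors and 2-sums.*

*(i) If $W_N\notin\mathcal C$ for some $N\ge3$, then $\gamma_{\mathcal C}(n)\le151N^3$ for all $n$.*

*(ii) Otherwise there are constants $c,c'>0$ such that, for all large $n$,*

$$c\,\frac{\log n}{\log\log n}\le\gamma_{\mathcal C}(n)\le c'\log n .$$

**Proof.** Part (i) is Theorem 3.1. In case (ii), the class contains $K_3$ and every $W_N$, so it contains the graphs of Corollary 4.3. Taking the largest $M$ with $11(2M)^{2M}\le n$ gives the lower bound.

Since $\mathcal C$ is proper and minor-closed, it omits some $K_r$, and therefore also $K_{r,r}$. The upper bound follows from Theorem 3.3. □

**Corollary 5.2.** *Let $H$ be a 3-connected graph. The digraphs with no $H$ minor have bounded gap if and only if deleting some two nodes from $H$ leaves a cycle or a disjoint union of paths.*

**Proof.** A 3-connected minor of a 2-sum is a minor of one of the summands. So Theorem 5.1 applies, and the gap is bounded if and only if $H$ is a minor of some $W_N$.

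If $H$ has the stated form, it is a subgraph of some $W_N$. Conversely, take a model of $H$ in $W_N$. At most two branch sets contain a node outside the cycle. Deleting the corresponding nodes of $H$ leaves a minor of a cycle, which is a cycle or a disjoint union of paths. □

**Corollary 5.3.** *The gap is bounded for digraphs with no $K_r$ minor if and only if $r\le5$. It is bounded for digraphs with no $K_{3,t}$ minor if and only if $t\le3$. It is bounded for digraphs of treewidth at most $k$ if and only if $k\le3$.*

**Proof.** Deleting two nodes from $K_5$ or $K_{3,3}$ can leave a cycle. Deleting two nodes from $K_6$ or $K_{3,4}$ always leaves a node of degree at least three. The first two statements follow from Corollary 5.2 and the inclusions between these classes.

Graphs of treewidth at most three have no $K_5$ minor. For treewidth four, use Corollary 4.4 with $j=1$. □

These results can be read as statements about facets. The polyhedron $\{y\mid y\ge1-x\text{ for some }x\in Q(D)\}$ is defined by $y\ge0$ and the inequalities $ay\ge a(V)-\alpha$, where $ax\le\alpha$ runs over the nontrivial facets of $Q(D)$. Hence, if $D$ has a directed cycle, $\gamma(D)$ is the maximum of

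$$\frac{a(V)-\alpha}{\tau^*(a)}$$

over these facets. In case (i) of Theorem 5.1, the cycle inequalities imply the covering form of every facet up to a constant factor. In case (ii), there are facets for which this factor is arbitrarily large.

Closure under 2-sums cannot be omitted from Theorem 5.1. Every $W_N$ embeds in the torus, where the gap is bounded by [16]. We do not have a characterization for arbitrary minor-closed classes.

We also do not know the best dependence on $N$ in Theorem 3.1. It is at least linear, because the digraphs of Corollary 4.3 have no $W_{4M+3}$ minor.

## 6. Balanced induced subgraphs

Let $G$ be a signed graph. As in [2], a cycle is *frustrated* if it has an odd number of negative edges, and a node set induces a balanced subgraph if it contains no frustrated cycle. Define $\tau$, $\tau^*$ and $\gamma(G)$ as before, with frustrated cycles in place of directed cycles.

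The following is a routine consequence of the method of [11]. We include it for comparison with Theorem 5.1.

**Theorem 6.1.** *If the underlying graph of $G$ has no $K_{r,r}$ minor, then $\gamma(G)\le24r^2$.*

**Proof.** Let $y$ be a fractional cover of the frustrated cycles, and let $U=\{v\mid y_v<1/4\}$. Deleting $V\setminus U$ costs at most $4\mu(V\setminus U)$. Replace each edge by two opposite arcs, and apply Theorem 2.3 to $U$ with $\rho=1/4$. The total weight deleted is at most $24r^2\mu(V)$.

Suppose that a frustrated cycle $C$ survives. Some node $s$ is joined to each $v\in C$ by a path $P_v$ of length at most $1/4$. For each edge $uv$ of $C$, the path $P_u$, the edge $uv$ and the reverse of $P_v$ form a closed walk of length less than 1.

Each path $P_v$ occurs in two of these walks, so the product of their signs is the sign of $C$. One of the walks is therefore negative. It contains a frustrated cycle of length less than 1, a contradiction. □

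Thus the examples of Section 4 have no counterpart for the balanced induced subgraph polytope in any proper minor-closed class.
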